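# Exact Gain Mismatch Tolerance of Range Barriers in Multi-Robot Systems with Limited Field of View

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies first-order point robots that protect mutual sensing links with a range barrier, each robot choosing its own gains. We ask how large the ratio between the two gains of a link may be, and show that the answer is governed by the half-angle $\beta$ of the sector-shaped field of view (FOV). Call a ratio tolerable if, on every graph and for gains bounded above and away from zero, links stay uniformly inside the sensing range as long as neighbors stay within the angular limits. In the plane, every ratio is tolerable when $\beta\le 90^\circ$. In dimension three or more, every ratio is tolerable exactly when $\beta\le\arccos(1/3)$. From there to $90^\circ$, the supremum of tolerable ratios is $(1+\cos\beta)/(1-3\cos\beta)$. For fixed $\beta>90^\circ$, including omnidirectional sensors, the supremum for teams of at most $n$ robots is $1+\Theta(1/n)$. The upper bounds come from teams with constant gains that, for every barrier and an open set of initial positions, lose all their links at the same finite time.

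## I. Introduction

Potential fields are a standard tool for keeping the links of a multi-robot system (MRS) intact. Each link carries a potential that grows without bound at the sensing range, and the robots descend the total energy [2]–[4]. Robustness of link maintenance to bounded inputs is also known [5]. These arguments rely on the two ends of a link pulling equally hard. For robots with a limited FOV, Mukherjee, Santilli, Gasparri and Williams [1] proposed that each robot $i$ adapt its own gain $k_{ij}$ for each neighbor $j$. In general one then has $k_{ij}\ne k_{ji}$, even when the two robots see each other. Such a mismatch looks harmless, since both ends of an endangered link still pull with unbounded strength. We ask whether it is, and how the answer depends on the FOV.

Existing results on asymmetric interactions do not decide this question. The analysis in [1] builds on [6] and is said to extend to bidirectional links. However, it needs a matrix condition that fails on every connected bidirectional graph with at least three robots (Section III). Barrier Lyapunov functions are available for directed spanning trees and directed cycles [7], and unequal gains have been studied in cyclic pursuit [8]. The recent work [9] assigns an independent gain to each directed edge, but concerns local stability of a formation. In linear consensus, any bound on the ratio of reciprocal weights ensures convergence [10]. We will see that the analogous statement for link preservation is false.

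We consider first-order point robots with mutual links and a common sector-shaped FOV of half-angle $\beta$. We make three contributions:

i) We reduce the loss of links through the range limit to a static question about frameworks with unit-length links.

ii) We prove bounds on the gain ratio under which this loss cannot occur while the angular limits hold. They apply to every graph, every barrier, every tuning law with gains bounded above and away from zero, and all bounded actuator faults.

iii) We construct teams that lose all their links at once, which shows that the bounds are sharp in the sense of the following table.

| Supremum of tolerable ratios | $\beta\le\arccos\frac13$ | $\arccos\frac13<\beta\le90^\circ$ | $\beta>90^\circ$, at most $n$ robots |
|---|---|---|---|
| Plane | $\infty$ | $\infty$ | $1+\Theta_\beta(1/n)$ |
| Dimension $d\ge3$ | $\infty$ | $\dfrac{1+\cos\beta}{1-3\cos\beta}$ | $1+\Theta_\beta(1/n)$ |

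A limited FOV, usually regarded as a handicap, therefore protects the range barrier against independent gain tuning.

Section II fixes notation. Section III introduces the control law and proves the static reduction. Section IV gives the safety bounds and Section V the matching constructions. Section VI works out an example with six robots, and Section VII concludes.

## II. Preliminaries

Consider $n\ge2$ robots with positions $p_i\in\mathbb R^d$, $d\ge2$, stacked into a vector $p$. Robot $i$ has a unit heading $h_i$. With the sensing range normalized to one, its FOV is
$$\mathcal T_i=\{x:\ \|x-p_i\|<1,\ \ \langle x-p_i,h_i\rangle\ge\|x-p_i\|\cos\beta\},\qquad \beta\in(0,\pi].$$
This is the circular or spherical sector considered in [11], whereas [1] works with triangles. The case $\beta=\pi$ is an omnidirectional sensor.

The links to be preserved form a connected simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with neighbor sets $\mathcal N_i$. For a link $e=\{i,j\}$, the *length*, *slack* and *bearing* are
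$$\ell_e=\|p_j-p_i\|,\qquad g_e=1-\ell_e,\qquad b_{ij}=(p_j-p_i)/\ell_e .$$
The link is *intact* if $p_j\in\mathcal T_i$ and $p_i\in\mathcal T_j$.

A *barrier* is a locally Lipschitz function $f:[0,1)\to[0,\infty)$ with $f(0)=0$ and $f(\ell)\to\infty$ as $\ell\to1$. It plays the role of the derivative of a link potential, such as the potential $\ell^2/(1-\ell)$ of [2].

Vector inequalities are entrywise, and $x_\pm=\max(\pm x,0)$ for real $x$.

## III. Coordination Framework with Independent Gains

### A. Control Law

Following [1], each robot weights each link by a gain of its own:
$$\dot p_i=\sum_{j\in\mathcal N_i}k_{ij}(t)\,f(\ell_{ij})\,b_{ij}+v_i(t).\tag{1}$$
A link of length zero contributes zero. The input $v_i$ collects actuator faults and all other bounded control terms. Headings may evolve arbitrarily. Solutions are locally absolutely continuous and are considered while all slacks are positive.

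**Assumption 1.** The gains and inputs are measurable, and there are constants $\underline k,\bar k,\bar v$ and $\rho\ge1$ such that
$$0<\underline k\le k_{ij}(t)\le\bar k,\qquad k_{ij}(t)\le\rho\,k_{ji}(t),\qquad \|v(t)\|\le\bar v .$$

We call $\rho$ the *mismatch*. Any adaptive law can be made to meet the gain conditions, without communication, by clipping its output to $[\underline k,\rho\underline k]$.

The stability results of [1] require $\xi^T\mathcal B^T\mathcal B_+\xi\ge0$ for all $\xi$, where $\mathcal B$ is the incidence matrix of the directed graph and $\mathcal B_+$ is its outgoing part. Suppose that robot $i$ has two mutual neighbors $j$ and $l$. Let $\xi$ take the values $2,-2,1$ on the directed edges $(i,j),(i,l),(j,i)$ and vanish elsewhere. The form then equals $-1$, so a different argument is needed.

**Definition 1.** The graph $\mathcal G$ is *range-safe* for $(\beta,\rho)$ if, for every barrier, all $\underline k,\bar k,\bar v$ and every $g_0>0$, there is $\mu>0$ with the following property. Every solution of (1) under Assumption 1 whose initial slacks are at least $g_0$ has all slacks at least $\mu$ whenever all links are intact.

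On a range-safe graph, the solution continues with uniformly bounded speed for as long as the angular limits hold. For $\beta=\pi$ there are no angular limits, and all links are preserved forever.

**Definition 2.** A *team* is a graph together with constant headings and constant gains. It *ruptures* if, for every barrier and every $\bar v\ge0$, there is a nonempty open set of initial positions with the following property. For every input with $\|v\|\le\bar v$ there is a time $T<\infty$ such that all links are intact on $[0,T)$, and $\ell_e(t)\to1$ as $t\to T$ for **every** link $e$.

The graph of a rupturing team with gains in $[1,\rho]$ is not range-safe for $(\beta,\rho)$.

### B. Link Analysis by Tearing Loads

Let $S$ be a nonempty set of links that have positive length at $p$. A *$\rho$-load* on the framework $(S,p)$ assigns a number $\omega_{ij}\ge0$ to each orientation of each link, subject to $\omega_{ij}\le\rho\,\omega_{ji}$. Put $|\omega|=\sum\omega_{ij}$ and
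$$u_i=\sum_j\omega_{ij}b_{ij},\qquad a_{ij}=\langle u_i,b_{ij}\rangle,\qquad r_e=a_{ij}+a_{ji}.\tag{2}$$
If the robots move with velocities $u_i$, then $a_{ij}$ is the velocity of $i$ in the direction of $j$, and $\dot g_e=r_e$.

**Definition 3.** The framework $(S,p)$ is *taut* if all its links have length one. It is *$\beta$-visible* if there are unit vectors $h_i$ with $\langle b_{ij},h_i\rangle\ge\cos\beta$ for both orientations of every link. It is *strictly* $\beta$-visible if these inequalities can be made strict. A load on a taut framework is *tearing* if $\omega\ne0$ and $r_e\le0$ for all $e\in S$.

Since $\omega_{ij}$ and $\omega_{ji}$ vanish together, discarding the unloaded links turns a tearing load into a positive tearing load.

The separation arguments below adapt ideas from oblique reflection in an orthant, where completely-$\mathcal S$ matrices play the corresponding role [12], [13]. Step 2 of the proof of Theorem 1 is a standard argument for semimonotone matrices [14]. We give full proofs.

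**Lemma 1.** *Fix a barrier and the constants in Assumption 1. Let all links have length at most one at $p^*$, and let $S\neq\emptyset$ be the set of links of length one. Suppose that $(S,p^*)$ carries no tearing $\rho$-load. Then for each $g_0>0$, some neighborhood of $p^*$ is entered by no solution whose initial slacks are at least $g_0$.*

*Proof.* The vectors $r$ of the $\rho$-loads with $|\omega|=1$ form a compact convex set that misses the cone $\{r\le0\}$. Strict separation and scaling give $w\ge0$ such that $w^Tr\ge3|\omega|$ for every $\rho$-load at $p^*$. By continuity, $w^Tr\ge2|\omega|$ on a closed ball $\mathbb B$ of small radius $\delta$ about $p^*$. Let $W=\sum_{e\in S}w_eg_e$.

Along a solution, $\omega_{ij}=k_{ij}f(\ell_{ij})$ is a $\rho$-load on $S$. As $\delta\to0$, its size $|\omega|$ tends to infinity uniformly on $\mathbb B$. The input and the forces of the links outside $S$ stay bounded. Hence, for small $\delta$,
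$$\dot W\ge|\omega|,\qquad\|\dot p\|\le2|\omega|$$
almost everywhere while the solution is in $\mathbb B$. We may also assume that $g_e<g_0$ on $\mathbb B$ for $e\in S$, so that the solution starts outside $\mathbb B$.

If $p(t)\in\mathbb B$, let $s\le t$ be the last time at which the solution was on $\partial\mathbb B$. Then
$$\delta-\|p(t)-p^*\|\le\|p(t)-p(s)\|\le2\big(W(p(t))-W(p(s))\big)\le2W(p(t)).$$
Since $W$ is continuous and $W(p^*)=0$, this is impossible when $p(t)$ is close to $p^*$. ∎

We can now state the reduction.

**Theorem 1.**

*i) If no $\beta$-visible taut framework with $S\subseteq\mathcal E$ carries a tearing $\rho$-load, then $\mathcal G$ is range-safe for $(\beta,\rho)$.*

*ii) If a strictly $\beta$-visible taut framework carries a tearing $\rho_0$-load and $\rho>\rho_0$, then some team on a connected subgraph of it, with gains in $[1,\rho]$, ruptures.*

*Proof.* i) Suppose not. Then, for some barrier and some constants, there is a sequence of solutions and times at which all links are intact and the smallest slack tends to zero. Translate each solution so that robot 1 is at the origin at the chosen time. Since $\mathcal G$ is connected, the positions and headings at these times converge along a subsequence. In the limit, the links of length one form a nonempty $\beta$-visible taut framework. This contradicts Lemma 1.

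ii) Fix headings that witness strict visibility. Let $U$ be the open set of configurations in which all the given links have positive length and satisfy the strict inequalities for these headings. Consider the taut frameworks $(S,p^*)$, with $S$ a subset of the given links and $p^*\in U$, that carry a tearing load of mismatch less than $\rho$. Choose one with $|S|$ minimal, and let $\omega$ be such a load.

By minimality, $\omega$ is positive and $S$ is connected. We take $S$ as the graph of the team. Robots not touched by $S$ are discarded, and are regarded as fixed when we refer to $U$.

*Step 1: the gains.* Write the orthogonal projection of $p_i^*$ onto the span of the bearings of robot $i$ as $\sum_j\zeta_{ij}b_{ij}$. Replacing $\omega$ by $\omega+\varepsilon\zeta$ changes each $r_e$ by
$$\varepsilon\langle p_i^*-p_j^*,b_{ij}\rangle=-\varepsilon .$$
Taking $\varepsilon>0$ small, we may assume that $\omega$ is a positive $\rho'$-load with $\rho'<\rho$ and $r<0$. Put
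$$z_e=\min(\omega_{ij},\omega_{ji}),\qquad k_{ij}=\omega_{ij}/z_e\in[1,\rho'].$$
Let $Q(p)$ be the matrix that maps $y\in\mathbb R^S$ to the vector $r$ obtained from (2) with $\omega_{ij}=k_{ij}y_e$. Then $Q(p^*)z<0$.

*Step 2: a decreasing function.* Suppose that $Q(p^*)y\ge0$ for some nonzero $y\ge0$. Take the largest $\lambda$ with $z-\lambda y\ge0$. Then $Q(p^*)(z-\lambda y)<0$. Thus $z-\lambda y$ is nonzero and gives a tearing $\rho'$-load on a proper subset of $S$, contrary to minimality.

The image of the unit simplex under $Q(p^*)$ therefore misses the cone $\{r\ge0\}$. Separation gives $w\ge0$ with
$$w^TQ(p^*)y\le-3\|y\|_1\qquad\text{for all }y\ge0.\tag{3}$$

*Step 3: rupture.* Let $W=w^Tg$ and $y_e=f(\ell_e)$. As in Lemma 1, the barrier dominates the input near $p^*$. On a small closed ball $\mathbb B\subset U$ of radius $\delta$ about $p^*$, solutions thus satisfy
$$\dot W\le-\|y\|_1\le-1,\qquad\|\dot p\|\le3\rho\|y\|_1.$$
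Consider the initial positions with positive slacks and
$$\|p(0)-p^*\|+3\rho W(p(0))<\delta .$$
They form an open set, which contains slightly shrunken copies of $p^*$.

Since $W\ge0$ along solutions, the path length in $\mathbb B$ is at most $3\rho W(p(0))$. Such a solution therefore stays in $\mathbb B$ with all links intact, has lifetime $T\le W(p(0))$, and converges to a point $p(T)\in\mathbb B$. The set $S_0$ of links of length one at $p(T)$ is nonempty, since otherwise the solution could be continued. By Lemma 1, $(S_0,p(T))$ carries a tearing $\rho'$-load. Minimality gives $S_0=S$. ∎

## IV. Safe Gain Tuning with Limited FOV

This section proves three safety results. By Theorem 1(i), it suffices in each case to show that a $\beta$-visible taut framework cannot carry a positive tearing $\rho$-load.

### A. Planar Teams

**Theorem 2.** *If $d=2$ and $\beta\le\pi/2$, then every graph is range-safe for every $\rho$.*

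*Proof.* Suppose that $\omega$ is a positive tearing load. Choose a robot $m$ of the framework with $\|p_m\|$ maximal. For each of its neighbors $j$,
$$2\langle p_m,b_{mj}\rangle=\|p_j\|^2-\|p_m\|^2-1<0,$$
so $u_m\ne0$. Since $\sum_j\omega_{mj}a_{mj}=\|u_m\|^2$, the maximum $a^*$ of all the $a_{ij}$ is positive.

Take an ordered pair with $a_{ij}=a^*$. Then $a_{ji}\le-a^*$, and in particular $u_j\neq0$. The bearings of $j$, and hence $u_j$, lie in a closed half-plane, which we parametrize by angles in $[0,\pi]$. Let $b_{ji}$ and $u_j$ have angles $\phi_0$ and $\psi$. After a reflection, $\phi_0<\psi$.

Since $u_j$ is a positive combination of the bearings, some bearing $b_{jl}$ has angle $\phi_1\in[\psi,\pi]$. Then $0\le\phi_1-\psi\le\pi-(\psi-\phi_0)$, so
$$a^*\ge a_{jl}=\|u_j\|\cos(\phi_1-\psi)\ge-\|u_j\|\cos(\psi-\phi_0)=-a_{ji}\ge a^*.$$
Equality holds throughout. Thus $a_{jl}=a^*$ and $\phi_1-\phi_0=\pi$, that is, $b_{jl}=b_{ij}$. Repeating the argument from $(j,l)$ produces infinitely many robots at unit spacing on a ray, a contradiction. ∎

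### B. Teams in Space

The planar proof rests on the fact that a robot cannot move away from one neighbor faster than it moves toward some other. In space this can fail, and we replace it by a moment inequality.

**Lemma 2.** *Let $0<c<1/3$ and $q=(1-c)/(1-3c)$. Let $h,b_1,\dots,b_m$ be unit vectors with $\langle b_j,h\rangle\ge c$. For weights $\omega_j>0$, put $u=\sum_j\omega_jb_j$ and $a_j=\langle u,b_j\rangle$. Then*
$$\sum_j\omega_j(a_j)_+^q\ \ge\ \frac{1+c}{1-3c}\sum_j\omega_j(a_j)_-^q,\tag{4}$$
*and the left side is positive.*

*Proof.* Let $\Omega=\sum_j\omega_j$. Then $\langle u,h\rangle\ge c\Omega>0$. Hence $\sum_j\omega_ja_j=\|u\|^2>0$, which proves the last claim. The inequality $xy\le(x+y)^2/4$ gives
$$-a_j\langle u,h\rangle\le\tfrac14\langle u,h-b_j\rangle^2\le\tfrac{1-c}{2}\|u\|^2.$$
Therefore $-a_j\le D:=(1-c)\|u\|^2/(2c\Omega)$. The numbers $x_j=a_j/D$ satisfy
$$x_j\ge-1,\qquad\sum_j\omega_jx_j=\frac{2c}{1-c}\,\Omega=\frac{q-1}{q}\,\Omega .$$

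For every $x\ge-1$ we have
$$x_+^q-(2q-1)x_-^q\ \ge\ qx-(q-1).\tag{5}$$
For $x\ge0$, this is the tangent inequality for the convex function $x^q$ at $1$. For $-1\le x<0$, it follows from $q|x|^q\le q|x|$ and $(q-1)|x|^q\le q-1$.

Sum (5) over the $x_j$ with weights $\omega_j$. The right side sums to zero. Since $2q-1=(1+c)/(1-3c)$, multiplying by $D^q$ gives (4). ∎

**Theorem 3.** *In any dimension, if $\beta<\pi/2$ and*
$$(1-3\cos\beta)\,\rho<1+\cos\beta,\tag{6}$$
*then every graph is range-safe. In particular, every $\rho$ is allowed when $\beta\le\arccos(1/3)$.*

*Proof.* A $\beta$-visible framework stays visible when $\beta$ is increased. If $\cos\beta\ge1/3$, we increase $\beta$ until its cosine is slightly below $1/3$, which keeps (6) true. So we may assume that $c=\cos\beta\in(0,1/3)$.

For a positive tearing $\rho$-load, put $M_\pm=\sum\omega_{ij}(a_{ij})_\pm^q$, where the sum runs over both orientations of all links. Since $a_{ij}+a_{ji}\le0$, we have $(a_{ij})_+\le(a_{ji})_-$. Together with $\omega_{ij}\le\rho\omega_{ji}$, this gives $M_+\le\rho M_-$.

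On the other hand, Lemma 2 applied at each robot gives $M_+>0$ and $M_+\ge\frac{1+c}{1-3c}M_-$. These inequalities contradict (6). ∎

### C. Arbitrary Apertures

Without any restriction on the FOV, a small mismatch is still tolerated.

**Theorem 4.** *For any $d$ and $\beta$, every graph on at most $n$ robots is range-safe if $\rho<(n+1)/(n-1)$.*

*Proof.* Let $\omega$ be a positive $\rho$-load on a taut framework, and put $\bar\omega_{ij}=(\omega_{ij}+\omega_{ji})/2$. Then $|\omega_{ij}-\bar\omega_{ij}|\le\varepsilon\bar\omega_{ij}$, where $\varepsilon=(\rho-1)/(\rho+1)<1/n$. Define
$$F_i=\sum_j\bar\omega_{ij}b_{ij},\qquad\Omega_i=\sum_j\bar\omega_{ij},\qquad\Phi=\sum_i\|F_i\|,$$
so that $\|u_i-F_i\|\le\varepsilon\Omega_i$.

Fix $i$, and let $x_l$ be the projection of $p_l-p_i$ onto the closed unit ball. Then
$$\Phi\ge-\sum_l\langle F_l,x_l\rangle=\sum_{\{l,m\}\in S}\bar\omega_{lm}\langle x_m-x_l,\,p_m-p_l\rangle\ge\Omega_i .$$
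Indeed, every term of the last sum is nonnegative because projection onto a convex set is monotone, and each link at $i$ contributes exactly its weight. In particular $\Phi>0$. It follows that
$$\sum_e\bar\omega_er_e=\sum_i\langle F_i,u_i\rangle\ge\sum_i\|F_i\|^2-\varepsilon\Phi^2\ge\Big(\frac1n-\varepsilon\Big)\Phi^2>0 .$$
So some $r_e$ is positive, and the load is not tearing. ∎

**Remark 1.** Theorems 2–4 say that the first loss of a link never occurs through the range limit. For $\beta<\pi$, they do not prevent a neighbor from leaving through a side of the FOV. Barrier terms for the sides, such as those in [1], can be included in $v$ only while they remain bounded.

## V. Rupture Under Gain Mismatch

We now show that the preceding bounds are sharp. By Theorem 1(ii), it suffices to construct nonzero loads with $r=0$ on strictly visible taut frameworks. Each construction embeds in every higher dimension.

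### A. Wide Fields of View

**Theorem 5.** *Let $d\ge2$ and $\beta>\pi/2$. There is a constant $K_\beta$ such that, for all large $n$, some team of at most $n$ robots with gains in $[1,1+K_\beta/n]$ ruptures.*

*Proof.* Choose $\eta\in(0^\circ,30^\circ)$ with $105^\circ-\eta/2<\beta$. Take an equilateral triangle of integer side $L$, centered at the origin, with a corner at $(L/\sqrt3,0)$. Its sides leave this corner in the directions $b_\pm=(-\sqrt3/2,\pm1/2)$. Attach to the corner a straight tail of length $L$ in the direction $b_0=(\cos\eta,-\sin\eta)$.

Extend the framework, and the load defined below, by rotations through $120^\circ$. Placing robots at unit spacing gives a taut *pinwheel* with $6L$ robots.

The bearings at a corner lie in a sector of opening $210^\circ-\eta<2\beta$. Every other robot has one bearing or two opposite bearings. The pinwheel is therefore strictly $\beta$-visible.

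Let the corner pull along $b_0$ and $b_\pm$ with the loads
$$\omega_0=\sin\eta,\qquad\omega_\pm=\frac{\sin\eta\cos\eta}{\sqrt3}\pm\Big(\sin^2\eta+\frac1L\Big).$$
Its velocity is then $(0,1/L)$. Since $\eta<30^\circ$, the load $\omega_-$ has a positive limit as $L\to\infty$.

On a tail, load the $m$-th link from the free end with $m\sin\eta/L$ at both ends. For $m=L$ this agrees with $\omega_0$. Every tail robot has velocity $-(\sin\eta/L)\,b_0$, and the corner has the same component along $b_0$. So $r_e=0$ on the tails.

On the side with direction $b_+$, number the robots $0,\dots,L$ and put
$$y_m=\omega_++(\omega_--\omega_+)\,m/L .$$
The two corners pull on this side with $y_0$ and $y_L$. Let each interior robot $m$ pull backward with $y_m$ and forward with $y_m+1/(2L)$. All robots on the side, including both corners, then have velocity component $1/(2L)$ along $b_+$. So $r_e=0$ on the sides.

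The two loads of a side link are at least $\omega_-$, and they differ by at most $(\omega_+-\omega_-+\tfrac12)/L$. The mismatch is thus $1+O(1/L)$, with a constant depending only on $\eta$. Take $L=\lfloor n/6\rfloor$ and apply Theorem 1(ii). ∎

### B. Convex Fields of View in Space

The last construction has three parts. We find an equality case of Lemma 2, assemble approximate copies of it into a finite structure, and balance the loads by placing several robots at each site.

**Theorem 6.** *Let $d\ge3$, $0\le\cos\beta<1/3$ and $\rho>(1+\cos\beta)/(1-3\cos\beta)$. Then some team with gains in $[1,\rho]$ ruptures.*

*Proof.* Choose $c\in(\cos\beta,1/3)$ with $(1+c)/(1-3c)<\rho$.

*Step 1: one robot.* Call a linearly independent triple $(x,y^+,y^-)$ of unit vectors in $\mathbb R^3$ *good* if it has two properties:

- Some unit vector has inner product greater than $\cos\beta$ with each of $-x$, $y^+$ and $y^-$.
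- The vector $u$ defined by $\langle u,x\rangle=\langle u,y^\pm\rangle=1$ can be written as
$$u=\lambda^+y^++\lambda^-y^--\lambda^0x,\qquad\lambda^\pm,\lambda^0>0,\qquad1<\frac{\lambda^++\lambda^-}{\lambda^0}<\rho.\tag{7}$$

For orthonormal vectors $x,\nu$, put
$$y^\pm=Ax+B\nu\pm C\,(x\times\nu),\tag{8}$$
where
$$A=1-2c,\qquad B=2c\sqrt{\frac{1-c}{1+c}},\qquad C=\sqrt{\frac{4c(1-c)}{1+c}} .$$
These constants are positive and satisfy $A^2+B^2+C^2=1$. The unit vector $-cx+\sqrt{1-c^2}\,\nu$ has inner product $c$ with each of $-x,y^+,y^-$. Substitution gives
$$u=x+\sqrt{\frac{1+c}{1-c}}\;\nu,\qquad\lambda^\pm=\frac{1+c}{4c(1-c)},\qquad\lambda^0=\frac{1-3c}{2c(1-c)} .$$
The ratio in (7) is $(1+c)/(1-3c)$, so the triple is good.

Goodness is an open condition that is invariant under rotations. Hence there is $\varepsilon>0$, independent of $x$ and $\nu$, such that the triple stays good when $y^\pm$ are replaced by unit vectors within distance $\varepsilon$ of them.

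*Step 2: a finite structure.* Put $M=1/(1-A)$, and for $\xi\in[-1,1]$ define
$$\Gamma(\xi)=A\xi-B\sqrt{1-\xi^2},\qquad\Delta(\xi)=\Gamma(\xi)+M\,\Gamma(\xi)_+-M\xi_+ .$$
If $\xi\le0$, then $\Delta=\Gamma<0$. If $\xi>0$, then $\Gamma\le A\xi$, and so $\Delta\le(A-1)\xi<0$. By compactness, $\Delta\le-2\kappa$ for some $\kappa\in(0,1)$. Decrease $\varepsilon$ so that $(1+M)\varepsilon\le\kappa$, and put $R=(2M+1)/\kappa$.

Rational points are dense in the unit sphere, by stereographic projection. Choose a finite $\varepsilon$-net $\mathcal D$ of the sphere consisting of such points, and let $m$ be a common denominator of their coordinates. A *state* is a pair $\sigma=(z,x)$ with $z\in m^{-1}\mathbb Z^3$ and $x\in\mathcal D$.

Write $\hat z=z/\|z\|$, with $\hat0$ any fixed unit vector. For each state, let $\xi=\langle x,\hat z\rangle$ and choose a unit vector $\nu\perp x$ with
$$\hat z=\xi x-\sqrt{1-\xi^2}\,\nu .$$
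Both vectors in (8) then have inner product $\Gamma(\xi)$ with $\hat z$. Round them to vectors $y^\pm\in\mathcal D$. This gives a good triple for $\sigma$, and two distinct *successors*
$$\sigma^\pm=(z+y^\pm,\ y^\pm).$$

Let $\Lambda(z,x)=\|z\|+M\langle x,\hat z\rangle_+$. For $\|z\|\ge R$ and any unit vector $y$,
$$\|z+y\|\le\|z\|+\langle y,\hat z\rangle+\frac1{2\|z\|},\qquad\|\widehat{z+y}-\hat z\|\le\frac2{\|z\|}.$$
Consequently, for such $z$,
$$\Lambda(\sigma^\pm)-\Lambda(\sigma)\le\Delta(\xi)+(1+M)\varepsilon+\frac{2M+1}{\|z\|}\le0 .$$
If instead $\|z\|<R$, then $\Lambda(\sigma^\pm)\le R+1+M$. The nonempty finite set of states with $\Lambda\le R+1+M$ is therefore closed under taking successors.

*Step 3: the load.* On this set, consider the continuous-time Markov chain that jumps from $\sigma$ to $\tau=\sigma^\pm$ at the rate $\lambda_{\sigma\tau}=\lambda_\sigma^\pm$ given by (7). Restrict it to a closed communicating class. There it has a positive stationary distribution $s$, which satisfies
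$$\sum_{\sigma\to\tau}s_\sigma\lambda_{\sigma\tau}=s_\tau(\lambda_\tau^++\lambda_\tau^-).$$
By (7) and rational approximation of $s$, there are positive integers $N_\sigma$ such that
$$\theta_\tau:=\frac{\sum_{\sigma\to\tau}N_\sigma\lambda_{\sigma\tau}}{N_\tau\lambda_\tau^0}\in(1,\rho)\qquad\text{for every }\tau\text{ in the class}.\tag{9}$$

For each $\sigma=(z,x)$ in the class, place $N_\sigma$ robots of type $\sigma$ at $z$. For each transition $\sigma\to\tau$, link every robot $i$ of type $\sigma$ to every robot $j$ of type $\tau$, and set
$$\omega_{ij}=\frac{\lambda_{\sigma\tau}}{N_\tau},\qquad\omega_{ji}=\frac{\lambda_{\sigma\tau}}{N_\tau\theta_\tau}.$$
No link is created twice, because transitions $\sigma\to\tau\to\sigma$ would require $y^+=-x$ or $y^-=-x$. All links have length one, and the mismatch is $\max_\tau\theta_\tau<\rho$.

All predecessors of $\tau=(z,x)$ are located at $z-x$. A robot of type $\tau$ therefore has only the bearings $-x,y^+,y^-$, so the framework is strictly $\beta$-visible. By (9), the total loads of this robot in those directions are $\lambda^0_\tau,\lambda^+_\tau,\lambda^-_\tau$. Its velocity is thus the vector $u$ of (7).

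On every link, with $i$ and $j$ as above, we obtain $a_{ij}=1$ and $a_{ji}=-1$. Hence $r=0$, and Theorem 1(ii) applies. ∎

Theorems 2–6 combine into the table of Section I.

**Corollary 1.** *Let $\rho_d(\beta)$ be the supremum of the $\rho\ge1$ for which every graph is range-safe in $\mathbb R^d$. Then $\rho_2(\beta)=\infty$ for $\beta\le\pi/2$, and for $d\ge3$,*
$$\rho_d(\beta)=\begin{cases}\infty,&\cos\beta\ge\tfrac13,\\[4pt] \dfrac{1+\cos\beta}{1-3\cos\beta},&0\le\cos\beta<\tfrac13.\end{cases}$$
*For $\beta>\pi/2$ and $d\ge2$, we have $\rho_d(\beta)=1$. In this case the corresponding supremum for graphs on at most $n$ robots lies between $1+2/(n-1)$ and $1+K_\beta/n$ for all large $n$.*

**Remark 2.** For $d\ge3$ and $0<\cos\beta<1/3$, we do not decide the borderline case $\rho=\rho_d(\beta)$. The teams of Theorem 6 may be very large and may contain tight clusters. Their initial positions can be taken distinct, but the construction uses point robots without a collision barrier.

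## VI. Numerical Examples

Rupture already occurs with six well-separated robots in the plane, and it can be verified by hand. Take the pinwheel geometry with $L=1$ and $\eta=15^\circ$, which is a unit triangle with one extra robot attached to each corner. It is strictly $\beta$-visible for every $\beta>97.5^\circ$. Let each corner use gain $25$ along $b_+$ and along $b_0$, and let all other gains be $1$.

Put $w_e=1$ on the triangle and $w_e=1.6$ on the tails. For $v=0$, the weighted slack $W=w^Tg$ satisfies $\dot W=\sum_i\langle G_i,\dot p_i\rangle$ with $G_i=\sum_jw_{ij}b_{ij}$. At a corner of the taut configuration, $G=b_++b_-+1.6\,b_0$, so
$$\begin{aligned}\langle G,b_+\rangle&=1.5-1.6\cos15^\circ<-0.045,\\ \langle G,b_-\rangle&=1.5-1.6\cos45^\circ<0.369,\\ \langle G,b_0\rangle&=1.6-\cos15^\circ-\cos45^\circ<-0.073 .\end{aligned}$$
At a tail robot the corresponding inner product is $1.6$. The coefficient of $f(\ell_e)$ in $\dot W$ is therefore less than
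$$25(-0.045)+0.369=-0.756$$
for a triangle link, and less than
$$25(-0.073)+1.6=-0.225$$
for a tail link. After rescaling $w$, this is (3). By the argument in Step 3 of Theorem 1, a slightly shrunken copy of the configuration loses a link in finite time, whatever the barrier.

By uniqueness of solutions, the set of links lost at that time has threefold symmetry. By Lemma 1, it carries a tearing load. The triangle alone and the tails alone are each $90^\circ$-visible, so by the proof of Theorem 2 neither carries one. All six links are thus lost together.

For teams in space, Corollary 1 gives the following limits on the ratio between the upper and lower clipping levels of an adaptive law.

| Full aperture $2\beta$ | up to $141^\circ$ | $150^\circ$ | $160^\circ$ | $170^\circ$ | $180^\circ$ |
|---|---|---|---|---|---|
| $\rho_3(\beta)$, rounded | $\infty$ | $5.63$ | $2.45$ | $1.47$ | $1$ |

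## VII. Conclusion

For first-order robots with mutual links and sector-shaped FOVs, we determined how much the two gains of a link may differ before a range barrier can fail. While the angular limits hold, any bounded mismatch is safe up to a full aperture of $180^\circ$ in the plane and $2\arccos(1/3)\approx141^\circ$ in space. Beyond these apertures the tolerance is finite, and past $180^\circ$ it exceeds one only by an amount of order $1/n$. It remains open how independently tuned barriers for the sides of the FOV interact with the range barrier, and whether the spatial threshold changes when robots must keep a minimum separation.
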